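# A Short Proof of Exponential Regret Decay for Online Convex Optimization with Memory and Limited Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online convex optimization with memory and limited predictions, each cost depends on the last $h$ decisions in $\mathbb R^d$, and the agent sees only noisy values of the next $W$ costs. The main theorem of Wang et al. bounds the dynamic regret by explicit error terms plus a term that decays exponentially in $W$, at a rate independent of the horizon. We show that this bound is false for their algorithm. We then give a one-page proof of it for a repaired algorithm, which uses coordinate differences in place of truncated Gaussian smoothing. For exact or mildly noisy predictions, we obtain their inequality with all its constants, using a number of queries linear in $d$. For arbitrary noise, one error term grows by a factor of at most $2\sqrt d$. Order $d$ queries are necessary for any algorithm. With polynomially many queries, the factor $\sqrt d$ is also necessary, up to a logarithm.

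## 1 Introduction

In Online Convex Optimization (OCO), an agent commits to decisions one at a time and is compared with the best decisions in hindsight. In control and scheduling, a decision also affects several later costs, so forecasts of those costs are valuable. Li, Qu and Li [2] observed that a prediction window lets the agent carry out several iterations of offline gradient descent online. The dynamic regret then decays exponentially in the window length.

Wang et al. [1] ask whether this remains true when the predictions are only noisy function values. Their main result [1, Theorem 2], restated as (4) below, answers yes. Its proof combines a smoothed objective, a second-moment estimate for a random gradient estimator, and a potential function. We know of no other proof.

That theorem needs a correction before it can be proved. Read literally, it is vacuous: it assumes costs that are both strongly convex and Lipschitz on the whole space. With the Lipschitz condition imposed on the feasible set, it is false. **We therefore prove the inequality for a modified algorithm, not for the algorithm of [1].** Our contributions are as follows.

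- **A Short Regret Analysis.** Theorem 1 gives contraction by $1-\mu/\beta$ per iteration for $\mu$-strongly convex, $\beta$-smooth costs. The factor claimed in [1] is the weaker $1-\mu/(\beta h)$. The proof is a Taylor estimate followed by one chain of inequalities. It uses no smoothing, no probability and no outside lemma.

- **Recovery of the Claimed Bound.** Corollary 1 deduces (4), constants included, when the noise is below an explicit threshold. Above the threshold, only the noise term changes.

- **Necessity of the Changes.** The regret of the algorithm of [1] can stay bounded away from zero for all window lengths (Proposition 1). Moreover, no algorithm with the same number of queries satisfies (4), and the noise term must depend on the dimension unless exponentially many queries are used (Proposition 2).

**More Related Work.** The ingredients of our proof are known. The online schedule comes from [2], and was extended to longer memory in [3] and to value queries in [1]. Apart from [1], the closest result is that of Li and Li [4], who analyze this schedule with inexact gradients, for switching costs and predicted cost parameters. Grouping finite differences by sparsity is due to Curtis, Powell and Reid [5]. Shrinking the feasible set to make room for queries follows [6]. Weighted norms for sums of local functions are used in parallel coordinate descent [7]. Comparing a gradient step with a point on the segment to the optimum is an argument of Nesterov [8]; see [9, Proposition 4.2] for a recent version with inexact projections. The query lower bound is a standard dimension argument, and the noise lower bound hides a direction inside the oracle error, as in [10, 11].

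**Notation and terminology.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\Pi_{\mathcal Y}$ for Euclidean projection onto $\mathcal Y$. Bold letters denote sequences $\boldsymbol x=(x_1,\dots,x_T)\in\mathbb R^{dT}$. The unit vector for coordinate $i$ of block $s$ is $\boldsymbol e_{s,i}$.

## 2 Problem Formulation

Fix a horizon $T$, a memory length $h\ge2$ and a window length $W\ge h-1$. At time $t\in[T]$, the agent chooses $x_t\in\mathcal X\subseteq\mathbb R^d$ and pays $f_t(x_{t-h+1},\dots,x_t)$, where $x_t=\bar x_0\in\mathcal X$ for $t\le0$. Before choosing, it may run several action sequences on a simulator. The simulator returns values of functions $l_t,\dots,l_{t+W-1}$ that approximate the corresponding costs.

We abbreviate $f_t(x_{t-h+1},\dots,x_t)$ to $f_t(\boldsymbol x)$, and likewise for $l_t$. The total cost and the dynamic regret of an algorithm $\mathcal A$ playing $\boldsymbol x^{\mathcal A}$ are

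$$
C_T(\boldsymbol x)=\sum_{t=1}^Tf_t(\boldsymbol x),\qquad R(\mathcal A)=C_T(\boldsymbol x^{\mathcal A})-C_T(\boldsymbol x^\star),
$$

where $\boldsymbol x^\star$ minimizes $C_T$ over $\mathcal X^T$. The decision $x_s$ enters the costs indexed by

$$
J_s=\{s,\dots,\min(s+h-1,T)\}.
$$

We put $w_s=|J_s|$ and $K=\lfloor W/(h-1)\rfloor$.

## 3 Algorithm Design

Suppose $\mathcal X$ is convex and contains the ball of radius $r>0$ about the origin. Choose $0<\xi<1$ and $0<\delta\le\xi r$, and let $\mathcal Y=(1-\xi)\mathcal X$. These parameters are called $\xi'$ and $\delta'$ in [1].

As in [1], the algorithm improves a warm start $\boldsymbol x^0\in\mathcal Y^T$ whose entries up to $x^0_{t+W}$ are known at time $t$. Any such sequence is allowed, for instance the output of the initialization phase of [1]. The algorithm performs $N\le K$ iterations of

$$
x_s^{j+1}=\Pi_{\mathcal Y}\Big(x_s^j-\frac{g_s^j}{\beta w_s}\Big),\qquad
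g^j_{s,i}=\sum_{k\in J_s}\frac{l_k(\boldsymbol x^j+\delta\boldsymbol e_{s,i})-l_k(\boldsymbol x^j-\delta\boldsymbol e_{s,i})}{2\delta},
\tag{1}
$$

for $s\in[T]$ and $i\in[d]$, where $\beta$ is the smoothness constant of the costs. The step size equals the value $1/(\beta h)$ used in [1], except for the last $h-1$ decisions.

> **Algorithm 1: Receding-horizon coordinate differences**
>
> For $t=1-N(h-1),\dots,T$:
>
> 1. For $j=0,\dots,N-1$, with $k=t+(N-j)(h-1)$ and $s=k-h+1$:
>    - If $k\in[T]$, query $l_k(\boldsymbol x^j\pm\delta\boldsymbol e_{m,i})$ for all $i\in[d]$ and all $m\in[T]$ with $k\in J_m$.
>    - If $s\in[T]$, compute $x_s^{j+1}$ by (1).
> 2. If $t\ge1$, play $x_t^N$.

**Feasibility of the Queries.** If $x\in\mathcal Y$ and $\|u\|\le1$, then $x+\delta u\in(1-\xi)\mathcal X+\xi\mathcal X=\mathcal X$.

**Online Implementation.** Rounds $t\le0$ take place before the first action. Pass $j$ needs the entries of $\boldsymbol x^j$ only up to index $k$. For $j\ge1$, the entry $x_k^j$ was just computed in pass $j-1$, and the earlier entries were computed in earlier rounds. Hence Algorithm 1 plays exactly the $N$th iterate of (1).

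At time $t$, the algorithm reads no prediction beyond $l_{t+N(h-1)}$, whereas the algorithm of [1] reads $l_{t+K(h-1)}$. Our choice below, $N=\lceil K/h\rceil$, stays inside the window of Section 2 unless $W=h-1$. In that case both algorithms need the one further prediction $l_{t+W}$.

**Query Complexity.** Each $l_k$ is evaluated at most $2dhN$ times. The arguments of $l_k$ have distinct indices modulo $h$, so all queries of iteration $j$ lie on the $2dh$ trajectories

$$
\boldsymbol x^j\pm\delta\sum_{s\equiv c\ (\mathrm{mod}\ h)}\boldsymbol e_{s,i},\qquad c\in[h],\ i\in[d].
$$

The number of simulator runs is thus independent of $T$, and no run is restarted.

## 4 Regret Analysis

We use the hypotheses of [1], imposed on the feasible set.

**Assumption 1.** Each $f_t$ is differentiable. There are constants $0<\mu\le\beta$ and $G$ such that, for all $t$ and all $p,p'\in\mathcal X^h$, we have $|f_t(p')-f_t(p)|\le G\|p'-p\|$ and

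$$
\frac\mu2\|p'-p\|^2\le f_t(p')-f_t(p)-\langle\nabla f_t(p),p'-p\rangle\le\frac\beta2\|p'-p\|^2.
\tag{2}
$$

**Assumption 2.** The set $\mathcal X$ is closed and convex, has diameter at most $D$, and contains the ball of radius $r$ about the origin.

**Assumption 3.** For each $t$, we have $|l_t-f_t|\le\varphi_t$ on $\mathcal X^h$.

Write $D_\xi=(1-\xi)D$, and let $R_0=C_T(\boldsymbol x^0)-C_T(\boldsymbol x^\star)$ be the regret of the warm start. Estimating $R_0$ is the subject of a separate statement [1, Theorem 1], which we neither use nor reprove. The two results of this section are proved in Appendix A.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies*

$$
R(\mathcal A)\le\Big(1-\frac\mu\beta\Big)^NR_0+\frac{h\beta}{\mu}\sum_{t=1}^T\eta_t+\xi GT\sqrt h\,D,
\tag{3}
$$

*where*

$$
\eta_t=\sqrt d\,D_\xi\, b+\min\Big\{\frac{\sqrt d\,D_\xi\varphi_t}{\delta},\ \frac{d\varphi_t^2}{2\beta\delta^2}\Big\},\qquad b=\min\Big\{\frac{\beta\delta}4,\,2G\Big\}.
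$$

The bound holds for every realization of the warm start and the noise, and hence also in expectation.

**Comparison with the Claimed Bound.** The inequality asserted in [1, Theorem 2] is

$$
\mathbb E[R(\mathcal A)]\le\Big(\frac1{1+\gamma}\Big)^K\mathbb E[R_0]+\frac{\varepsilon_1+\varepsilon_2+\varepsilon_3}{\gamma}+\xi GT\sqrt h\,D,
\tag{4}
$$

where $\gamma=\mu/(\beta h-\mu)$ and

$$
\varepsilon_1=\frac{D_\xi\delta\beta h\sqrt T}{2\sqrt2\,(4h-2)^{3/4}},\qquad
\varepsilon_2=D_\xi\sqrt{h\beta GT\delta}\,(Td+3)^{3/4},\qquad
\varepsilon_3=\frac{D_\xi h\sum_t\varphi_t}{\delta(4h-2)^{1/4}}.
$$

**Corollary 1.** *Under Assumptions 1–3, Algorithm 1 with $N=\lceil K/h\rceil$ satisfies (4) with $\varepsilon_1$ deleted and $\varepsilon_3$ multiplied by*

$$
M=\min\Big\{2\sqrt d,\ \frac{d\max_t\varphi_t}{\beta D_\xi\delta}\Big\}.
$$

*In particular, it satisfies (4) as written whenever $\max_t\varphi_t\le\beta D_\xi\delta/d$.*

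For exact predictions, this covers every admissible choice of the parameters. If the $\varphi_t$ are all equal and exceed the threshold, then the right side of (4) is itself at least $\beta D_\xi^2T/d$, which is linear in the horizon.

The corollary uses fewer than $2d(K+h)$ queries per cost, against at most $2K+4$ in [1]. To stay within that smaller budget, take $N=\lfloor K/(dh)\rfloor$ in Theorem 1. The decay is then slower, but it is still exponential in $W$, at a rate independent of $T$.

## 5 Counterexample and Lower Bounds

The update analyzed in [1] is

$$
x_s^{j+1}=\Pi_{\mathcal Y}\Big(x_s^j-\frac1{\beta h}\sum_{k\in J_s}\frac{l_k(\boldsymbol x^j+\delta\boldsymbol u^j)-l_k(\boldsymbol x^j-\delta\boldsymbol u^j)}{2\delta}\,u_s^j\Big).
\tag{5}
$$

Here the coordinates of the vectors $\boldsymbol u^j$ are independent standard normal variables, each conditioned to have absolute value at most $(d^2(4h-2))^{-1/4}$. Let $\sigma^2\in(0,1)$ be their variance. The following two results are proved in Appendix B and are not needed for Section 4.

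**Proposition 1.** *Let $d=1$, $h=2$, $\mathcal X=[-1,1]$ and $T\ge3$. There is an instance with $\mu=\beta=1$, $G=4$ and exact predictions on which every warm start has $R_0\le T$, and $K$ iterations of (5) give*

$$
\mathbb E[R(\mathcal A)]\ge\sigma^4/16\qquad\text{for all }K\ge1\text{ and }0<\delta\le\xi\le1/2.
$$

On this instance, the right side of (4) is made arbitrarily small by taking $K=T$ large and then $\delta=\xi$ small. So (4) fails for (5), and no other contraction factor in $(0,1)$ repairs it.

Two steps of the argument in [1] are responsible. First, its Lemma 2 applies a Gaussian unbiasedness identity to the truncated distribution. For a linear function, however, the estimator has mean $\sigma^2$ times the gradient. Second, its Appendix D.2 bounds the gradients of the partial sums $\sum_{k\in J_s}f_k$ by a multiple of $\|\nabla C_T\|$. In our example, $\nabla C_T$ vanishes at the optimum while $\nabla f_T$ does not.

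The next result applies to all algorithms.

**Proposition 2.** *Fix $d$ and $K\ge1$, and let $h=T=2$ and $\boldsymbol x^0=0$. Consider an algorithm, possibly randomized and adaptive, that always evaluates each $l_t$ at most $q$ times.*

*(a) If it satisfies (4) for all instances with exact predictions and all admissible $\delta,\xi$, then $q\ge d/2$.*

*(b) Let $K\ge2$ and $M\ge1$. If it satisfies (4) with $M\varepsilon_3$ in place of $\varepsilon_3$ for all instances and all admissible $\delta,\xi$, then $M\ge c\sqrt{d/\ln(4q+4)}$, where $c>0$ is an absolute constant.*

On the instances used in the proof, the initialization phase of [1] outputs $\boldsymbol x^0=0$. Part (a) therefore gives a second refutation of [1, Theorem 2], for $d>4K+8$, which does not depend on the details of the update.

## 6 Conclusion

Value predictions suffice for exponential regret decay at a rate independent of the horizon. Finite memory lets $2dh$ simulator runs estimate the whole gradient. Weighting each decision by the number of costs it enters then gives the total cost the same condition number bound as a single cost. The resulting algorithm meets the bound of [1], apart from two dependences on $d$ that our lower bounds show to be needed. We have not determined the best joint dependence of the query count on $d$, $h$ and $W$.

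## Appendix A: Proofs of Main Results

### A.1 Proof of Theorem 1

Let $\|\boldsymbol v\|_w^2=\sum_sw_s\|v_s\|^2$. Since block $s$ enters exactly $w_s$ costs, summing (2) over $t$ gives, for all $\boldsymbol x,\boldsymbol v\in\mathcal X^T$,

$$
\frac\mu2\|\boldsymbol v-\boldsymbol x\|_w^2\le C_T(\boldsymbol v)-C_T(\boldsymbol x)-\langle\nabla C_T(\boldsymbol x),\boldsymbol v-\boldsymbol x\rangle\le\frac\beta2\|\boldsymbol v-\boldsymbol x\|_w^2.
\tag{A.1}
$$

Fix $j$, and write $\boldsymbol x=\boldsymbol x^j$, $\boldsymbol x^+=\boldsymbol x^{j+1}$ and $\boldsymbol\zeta=\boldsymbol g^j-\nabla C_T(\boldsymbol x)$.

*Step 1: The gradient error.* By (2), the first-order Taylor remainders of $f_k$ at $\boldsymbol x\pm\delta\boldsymbol e_{s,i}$ both lie in $[0,\beta\delta^2/2]$. The central difference quotient of $f_k$ is therefore within $\beta\delta/4$ of the partial derivative. Both numbers lie in $[-G,G]$, so they differ by at most $b$. Replacing $f_k$ by $l_k$ changes the quotient by at most $\varphi_k/\delta$. Hence

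$$
\|\zeta_s\|\le\sqrt d\sum_{k\in J_s}\Big(b+\frac{\varphi_k}\delta\Big).
\tag{A.2}
$$

*Step 2: One iteration.* Put

$$
\theta=\mu/\beta,\qquad \boldsymbol z=(1-\xi)\boldsymbol x^\star,\qquad \boldsymbol y=\boldsymbol x+\theta(\boldsymbol z-\boldsymbol x)\in\mathcal Y^T.
$$

Completing the square in each block shows that $\boldsymbol x^+$ minimizes

$$
Q(\boldsymbol v)=\langle\boldsymbol g^j,\boldsymbol v-\boldsymbol x\rangle+\frac\beta2\|\boldsymbol v-\boldsymbol x\|_w^2
$$

over $\mathcal Y^T$. Thus $\langle\nabla Q(\boldsymbol x^+),\boldsymbol y-\boldsymbol x^+\rangle\ge0$, which says that $Q(\boldsymbol x^+)\le Q(\boldsymbol y)-\frac\beta2\|\boldsymbol y-\boldsymbol x^+\|_w^2$. Set $E=\langle\boldsymbol\zeta,\boldsymbol y-\boldsymbol x^+\rangle-\frac\beta2\|\boldsymbol y-\boldsymbol x^+\|_w^2$. Using (A.1) in the first and last lines,

$$
\begin{aligned}
C_T(\boldsymbol x^+)-C_T(\boldsymbol x)
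&\le Q(\boldsymbol x^+)-\langle\boldsymbol\zeta,\boldsymbol x^+-\boldsymbol x\rangle\\
&\le\langle\nabla C_T(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\frac\beta2\|\boldsymbol y-\boldsymbol x\|_w^2+E\\
&=\theta\Big(\langle\nabla C_T(\boldsymbol x),\boldsymbol z-\boldsymbol x\rangle+\frac\mu2\|\boldsymbol z-\boldsymbol x\|_w^2\Big)+E\\
&\le\theta\big(C_T(\boldsymbol z)-C_T(\boldsymbol x)\big)+E.
\end{aligned}
$$

Let $\rho_s=\|y_s-x_s^+\|\le D_\xi$. By (A.2),

$$
E\le\sum_{s=1}^T\sum_{k\in J_s}\Big[\sqrt d\Big(b+\frac{\varphi_k}\delta\Big)\rho_s-\frac\beta2\rho_s^2\Big]\le h\sum_{k=1}^T\eta_k.
$$

Indeed, each $k$ lies in at most $h$ of the sets $J_s$. Each bracket is at most $\eta_k$, because $\lambda\rho_s-\frac\beta2\rho_s^2\le\min\{\lambda D_\xi,\lambda^2/(2\beta)\}$ for $\lambda=\sqrt d\,\varphi_k/\delta$.

*Step 3: Iterating.* Step 2 gives

$$
C_T(\boldsymbol x^{j+1})-C_T(\boldsymbol z)\le(1-\theta)\big(C_T(\boldsymbol x^j)-C_T(\boldsymbol z)\big)+h\sum_t\eta_t.
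$$

Since $C_T(\boldsymbol x^0)-C_T(\boldsymbol z)\le R_0$, summing the geometric series yields

$$
C_T(\boldsymbol x^N)-C_T(\boldsymbol z)\le(1-\theta)^NR_0+\frac h\theta\sum_t\eta_t.
$$

Finally, $\|z_s-x_s^\star\|=\xi\|x_s^\star\|\le\xi D$ for every $s$, so $f_t(\boldsymbol z)-f_t(\boldsymbol x^\star)\le\xi G\sqrt h\,D$ for every $t$. Adding these $T$ inequalities proves (3). ∎

### A.2 Proof of Corollary 1

We compare (3) with (4) term by term. By Bernoulli's inequality and $hN\ge K$,

$$
\Big(1-\frac\mu\beta\Big)^N\le\Big(1-\frac\mu{\beta h}\Big)^{hN}\le\Big(\frac1{1+\gamma}\Big)^K.
$$

Since $\mu\le\beta$, we have $h\beta/\mu\le h/((h-1)\gamma)\le2/\gamma$. Bounding a minimum by a geometric mean gives $b\le\sqrt{\beta G\delta/2}$. Therefore

$$
\frac{h\beta}\mu\,T\sqrt d\,D_\xi b\le\frac{D_\xi\sqrt{2\beta GT\delta}\,\sqrt{Td}}\gamma\le\frac{\varepsilon_2}\gamma.
$$

The second summand of $\eta_t$ is at most $MD_\xi\varphi_t/(2\delta)$. Its total contribution to (3) is thus at most

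$$
\frac{h}{(h-1)\gamma}\cdot\frac{MD_\xi\sum_t\varphi_t}{2\delta}=\frac{(4h-2)^{1/4}}{2(h-1)}\cdot\frac{M\varepsilon_3}\gamma\le\frac{M\varepsilon_3}\gamma.
$$

Taking expectations completes the proof. ∎

## Appendix B: Proofs of the Counterexample and Lower Bounds

Throughout, $h=2$, $\bar x_0=0$, $\mu=\beta$, and $\mathcal X$ is the unit ball. Hence $r=1$, $D=2$ and $\gamma=1$. We write $p=(p_1,p_2)$ for the argument of a cost.

### B.1 Proof of Proposition 1

Let $f_t(p)=\frac12\|p\|^2$ for $t\le T-2$, and let

$$
f_{T-1}(p)=\tfrac12\|p\|^2+2p_2,\qquad f_T(p)=\tfrac12\|p\|^2-2p_1.
$$

The linear terms cancel in the sum, so $C_T(\boldsymbol x)=\sum_{t<T}x_t^2+\frac12x_T^2$. It follows that $\boldsymbol x^\star=0$, $R_0\le T$ and $R(\mathcal A)\ge\frac12(x_T^K)^2$.

Write $\boldsymbol x=\boldsymbol x^{K-1}$ and $\boldsymbol u=\boldsymbol u^{K-1}$. Central differences are exact for quadratics, so (5) gives $x_T^K=\Pi_{\mathcal Y}(A+B)$, where

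$$
A=\big(1-\tfrac12u_T^2\big)x_T,\qquad B=\tfrac12(2-x_{T-1})\,u_{T-1}u_T.
$$

Condition on $\boldsymbol x$, $u_T$ and $|u_{T-1}|$. The sign of $u_{T-1}$ is still uniform, so with probability at least $1/2$,

$$
|A+B|\ge|B|\ge\tfrac12|u_{T-1}u_T|.
$$

Projection preserves this lower bound, because $\frac12|u_{T-1}u_T|\le\frac12\le1-\xi$. Hence

$$
\mathbb E[R(\mathcal A)]\ge\tfrac12\cdot\tfrac12\cdot\tfrac14\,\mathbb E[u_{T-1}^2u_T^2]=\sigma^4/16.\qquad∎
$$

### B.2 Proof of Proposition 2

Let $a$ be uniform on the unit sphere of $\mathbb R^d$. For $0<\beta\le1$, take

$$
f_1(p)=\frac\beta2\|p\|^2,\qquad f_2(p)=\frac\beta2\|p\|^2-\langle a,p_2\rangle,\qquad l_1=f_1,\qquad \xi=\delta.
$$

Assumption 1 holds with $G=3$. Also $\boldsymbol x^\star=(0,a)$ and $R_0=1-\beta/2$. A bound valid for every $a$ remains valid after averaging over $a$. We bound the average regret from below for each fixed value of the algorithm's random seed.

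*Proof of part (a).* Take $\beta=1$ and $l_2=f_2$, so that $R(\mathcal A)\ge\frac12\|x_2-a\|^2$. We may assume $q<d$.

Each query to $l_2$ reveals one linear functional of $a$. By orthogonalizing, and granting extra queries if necessary, we may suppose the algorithm learns $\langle a,v_1\rangle,\dots,\langle a,v_q\rangle$ for adaptively chosen orthonormal vectors $v_i$.

Let $a_i$ be the component of $a$ orthogonal to $v_1,\dots,v_i$. Given the first $i$ answers, $a_i$ is uniform on a centered sphere in a subspace of dimension $d-i$. The next query therefore removes, in expectation, a fraction $1/(d-i)$ of $\|a_i\|^2$. Thus

$$
\mathbb E\|a_q\|^2=\prod_{i=0}^{q-1}\Big(1-\frac1{d-i}\Big)=1-\frac qd.
$$

Given all the answers, $a_q$ has mean zero, while $x_2$ and $a-a_q$ are determined. Hence $\mathbb E[R(\mathcal A)]\ge\frac12(1-q/d)$. As $\delta\to0$, the right side of (4) tends to $2^{-K-1}\le\frac14$. This forces $q\ge d/2$.

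*Proof of part (b).* Let $\varphi=\sqrt{2\ln(4q+4)/d}$. Define $l_2(p)=\frac\beta2\|p\|^2$ when $|\langle a,p_2\rangle|\le\varphi$, and $l_2(p)=f_2(p)$ otherwise. Assumption 3 holds with $\varphi_1=0$ and $\varphi_2=\varphi$.

Consider the run in which every query is answered by $\frac\beta2\|p\|^2$. The second blocks of its queries to $l_2$, together with its action $x_2$, are at most $q+1$ points of the unit ball, all independent of $a$. The spherical cap bound [12, Lemma 2.2] gives

$$
\Pr\big(|\langle a,v\rangle|>\varphi\big)\le2e^{-d\varphi^2/2}\qquad\text{for }\|v\|\le1.
$$

So with probability at least $1/2$, all these points satisfy $|\langle a,v\rangle|\le\varphi$. On that event, the true run coincides with the one just described, and $R(\mathcal A)\ge1-\beta/2-\varphi$. Since regret is nonnegative,

$$
\mathbb E[R(\mathcal A)]\ge\tfrac12(1-\beta/2-\varphi).
$$

Let $\beta\to0$, so that $\varepsilon_1,\varepsilon_2\to0$. We have $2^{-K}R_0\le\frac14$, $\varepsilon_3\le4\varphi/\delta$ and $\xi GT\sqrt h\,D\le17\delta$. The assumed bound therefore implies

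$$
\frac{1-\varphi}2\le\frac14+\frac{4M\varphi}\delta+17\delta.
$$

Taking $\delta=1/136$ gives $\frac18\le(544M+\frac12)\varphi\le545M\varphi$, which is the claim. ∎
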